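# Streams and Valleys: Residual and Dense Networks with Tight Global Landscape Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees against spurious valleys in ReLU networks ask for a nonlinear layer at least as wide as the number $N$ of training samples. Residual networks are built differently: they stack many small blocks along a linear stream. We determine when this design removes spurious valleys. Our starting point is the observation of Chen, Lee, Garudadri and Rao (2021) that a residual network with a linear readout (a ResNEst) acts like a densely connected one (a DenseNEst) if its features can be recovered from its stream. We show that a stream of width $N$ can always be deformed to have this property on the sample, without changing any prediction. Consequently, a ResNEst with stream width $M\ge N$ and at least $N-1$ neurons in total has connected sublevel sets. This holds for every convex loss and every continuous non-polynomial activation, even with one neuron per block, and it fails for $M=N-1$. We then show that depth cannot replace stream width. For ReLU blocks of width $K$ and any $M\ge3$, spurious valleys exist at every depth on datasets whose size does not grow with the depth. For $L$ blocks with $K\le M$, the smallest dataset with a spurious valley has size $\Theta(\min\{M,LK\})$. For DenseNEsts it has size $\Theta(LK)$. Stacking blocks thus eventually removes all spurious valleys from a DenseNEst, but not from a ResNEst.

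## 1 Introduction

A *spurious valley* is a connected component of a sublevel set of the training loss in which the loss stays bounded away from its infimum. No continuous descent path leads out of one. Width is the standard remedy. One hidden layer of $N$ neurons has no spurious valleys on $N$ samples (Venturi et al., 2019). Deep pyramidal networks with suitable invertible activations have connected sublevel sets if their first layer has $N+1$ neurons (Nguyen, 2019, 2021). Another remedy, for certain analytic activations, is to give $N$ hidden neurons their own connections to the output (Nguyen et al., 2019).

Residual networks (He et al., 2016) gain capacity by stacking blocks instead. All blocks read from and write to one stream, and the output sees only that stream. Plots suggest that this makes the landscape much tamer (Li et al., 2018), and one neuron per block already suffices for universal approximation (Lin and Jegelka, 2018). Yet the landscape theory of nonlinear residual networks mostly compares local minima with linear predictors. To our knowledge, the following question has been open: *Does stacking residual blocks remove spurious valleys, and if so, how wide must the blocks and the stream be?*

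We answer it with an idea of Chen et al. (2021). They write the stream as a sum of linearly embedded features. If the embeddings are linearly independent, the sum is as informative as the concatenation used in densely connected networks (Huang et al., 2017). They use this to analyze the prediction weights for fixed features, and their condition needs a stream whose width grows with the depth. We impose recoverability only on the training sample, and we let the features move. Our contributions are the following.

**Lossless streams.** If $M\ge N$, then any ResNEst can be deformed, with all neuron values and predictions on the sample held fixed, until its stream retains every earlier feature (Proposition 1). No assumption on the weights or the depth is needed.

**Connected sublevel sets without a wide nonlinear layer.** A stream of width $N$ and $N-1$ neurons, divided into blocks in any way, make every sublevel set connected (Theorem 1). The stream width $N$ is exactly optimal (Proposition 2).

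**Spurious valleys at every depth.** For fixed stream and block widths, a bounded number of samples can trap arbitrarily many blocks behind a positive barrier (Theorem 2). This happens on an open set of datasets, even if the network can interpolate.

**A tight threshold, and a separation.** For blocks no wider than the stream, our two bounds match up to an absolute constant (Corollary 1). They also separate the landscapes of ResNEsts and DenseNEsts with the same blocks (Corollary 2).

## 2 ResNEsts, DenseNEsts and lossless streams

Section 2.1 defines the models. Section 2.2 views a ResNEst as a DenseNEst under a rank constraint. Section 2.3 shows that the constraint is harmless once $M\ge N$.

### 2.1 Models and valleys

A ResNEst with input $x\in\mathbb R^d$, stream width $M$ and block widths $K_1,\dots,K_L$ computes

$$x_0=W_0x,\qquad z_i=U_ix_{i-1}+b_i,\qquad v_i=\sigma(z_i),\qquad x_i=x_{i-1}+W_iv_i \tag{1}$$

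for $i=1,\dots,L$. Here $x_i\in\mathbb R^M$, $z_i\in\mathbb R^{K_i}$, and $\sigma$ acts entrywise. The prediction is $\hat y=z_{L+1}=U_{L+1}x_L+b_{L+1}\in\mathbb R^{N_o}$. We call the $W_i$ *write weights* and the $U_i$ *read weights*. Biases added to the stream can be absorbed into the $b_i$, so we omit them.

The parameter $\theta$ collects all weights and biases, and the empirical risk is

$$\mathcal R(\theta)=\frac1N\sum_{n=1}^N\ell(\hat y(x^n),y^n).$$

Throughout, $N\ge2$ and the inputs $x^n$ are distinct. A spurious valley is a connected component $C$ of some set $\{\mathcal R\le c\}$ with $\inf_C\mathcal R>\inf\mathcal R$. Our results also hold if strict sublevel sets are used.

### 2.2 Basis function modeling and the rank constraint

Set $v_0=x$. A DenseNEst with the same blocks computes

$$z_i=b_i+\sum_{k=0}^{i-1}A_{ik}v_k\quad(1\le i\le L+1),\qquad v_i=\sigma(z_i)\quad(1\le i\le L), \tag{2}$$

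with free matrices $A_{ik}$. The expansion $x_i=\sum_{k\le i}W_kv_k$ of Chen et al. (2021) shows that a ResNEst is the case $A_{ik}=U_iW_k$. In particular, the weights that cross the cut after block $i$ satisfy

$$\operatorname{rank}\,(A_{jk})_{j>i,\ k\le i}\le M\qquad(0\le i\le L). \tag{3}$$

If $[W_0\ \cdots\ W_L]$ has independent columns, the read weights can produce any $A_{ik}$. This requires $M\ge d+\sum_iK_i$, which fails at large depth for every fixed $M$.

### 2.3 Recovering the features on the sample

Consider matrices $Z_i\in\mathbb R^{K_i\times N}$ for $1\le i\le L+1$, where $K_{L+1}=N_o$. Put $V_0=[x^1\ \cdots\ x^N]$ and $V_i=\sigma(Z_i)$. Let $\mathcal F_i\subseteq\mathbb R^N$ be spanned by the all-ones vector $\mathbf 1$ and the rows of $V_0,\dots,V_i$.

We call $(Z_1,\dots,Z_{L+1})$ a *trace* if the rows of $Z_{i+1}$ lie in $\mathcal F_i$ for $0\le i\le L$. Traces are exactly the tables of pre-activations and predictions that a DenseNEst can produce on the sample. A ResNEst parameter is *lossless* if, for every $i$, the vector $\mathbf 1$ and the coordinates of $x_i$ on the sample span $\mathcal F_i$.

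**Assumption 1.** $M\ge N$.

**Proposition 1.** *Under Assumption 1, the set of ResNEst parameters that produce a given trace (a) contains a lossless parameter and (b) is path-connected. Blocks of width zero are allowed.*

Appendix A.1 gives the proof. The difficulty is that a deep network may read every direction of its stream, so no unused coordinate is available for storing a lost feature. We first move the read weights in directions that the sample cannot see, and then move the read and write weights together.

## 3 Wide ResNEsts with narrow blocks have connected sublevel sets

**Assumption 2.** $\sum_{i=1}^LK_i\ge N-1$, and $\sigma$ is continuous and not a polynomial.

**Assumption 3.** The loss $\ell(\hat y,y)$ is finite and convex in $\hat y$.

**Theorem 1.** *Under Assumptions 1, 2 and 3, a ResNEst has the following properties for all $d$ and $N_o$.*

*(a) Every matrix of predictions is attained. Any two parameters are joined by a path along which the predictions move monotonically on the line segment between their endpoint values.*

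*(b) Every sublevel set of $\mathcal R$ is path-connected. In particular, there are no spurious valleys.*

*Both properties hold for a DenseNEst under Assumptions 2 and 3.*

Appendix A.2 gives the proof. By Proposition 1, it suffices to connect traces. A feature that is linearly predictable from earlier features can be disconnected and replaced, and such replacements lead every trace to a standard one.

The theorem covers ReLU, GELU, SiLU and sigmoid activations. It allows $K_i=1$, in which case only the linear stream is wide. If the minimum of the risk is attained, then (a) gives a non-increasing path to it from every parameter.

### 3.1 The stream width is optimal

**Proposition 2.** *Let $1\le M\le N-1$. For any depth, block widths and continuous activation, there is a dataset with $d=N_o=M$ whose set of global minimizers under the squared loss is disconnected.*

The proof, in Appendix A.3, adapts a determinant argument of Nguyen (2021). It separates equally good solutions, so it does not show that descent can fail. That needs a different construction.

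## 4 Narrow ResNEsts have spurious valleys at every depth

**Assumption 4.** The activation is $\sigma(z)=\max\{z,0\}$, the output is scalar, $\ell(\hat y,y)=(\hat y-y)^2$, and every block has width $K$.

**Theorem 2.** *Let Assumption 4 hold, and put $m=\min\{M,LK\}$. Suppose that $3\le d\le m$, that $0<\eta<1$, and that*

$$N\ge\frac{20(m+2K)^2}{d-2}.$$

*Then there are a dataset of size $N$ with inputs in $\mathbb R^d$, a parameter $\theta^*$ with risk $\mathcal R^*$, an open set $\Omega\ni\theta^*$, and $\delta>0$ with the following properties.*

*(a) $\mathcal R\ge\mathcal R^*$ on $\Omega$, and $\mathcal R\ge\mathcal R^*+\delta$ on the boundary of $\Omega$.*

*(b) $\mathcal R^*>\inf\mathcal R$, and $\mathcal R^*$ exceeds $1-\eta$ times the risk of the zero predictor. If $LK\ge N$, then $\min\mathcal R=0$.*

*(c) This dataset and all sufficiently close datasets have a spurious valley.*

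*The same holds for a DenseNEst with $m=LK$.*

Appendix A.4 gives the proof. Since $m\le M$, the required number of samples is bounded independently of $L$.

### 4.1 How can a bounded sample trap every block?

We use a network whose weights $A_{ik}$, $k\ge1$, are all positive, so that every nearby network is convex in $x$. The labels reward concavity along a few line segments. The best nearby networks are therefore affine on these segments, and this pins the kink of every neuron to prescribed sample points.

The neurons repeat periodically on the sample, so the same points pin all of them. A DenseNEst could merge two repeated neurons and free one. To prevent this, we fill all $M$ coordinates of the stream and let every neuron read a running sum of all earlier features. The sum is doubled at each block, and the inputs are placed exactly on the periodic orbits of this unstable recursion. The constraint (3) then determines every weight in (2), up to rescaling of neurons.

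### 4.2 How wide should the stream be?

Under Assumption 4, let $N^*$ be the least size of a dataset, in any input dimension, that has a spurious valley.

**Corollary 1.** *For a ResNEst with $K\le M$ and $m=\min\{M,LK\}\ge3$,*

$$m<N^*\le540\,m.$$

*For a DenseNEst the same bounds hold with $m=LK\ge3$.*

The lower bound follows from Theorem 1. The upper bound is Theorem 2 with $d=m$, using $K\le m$ and $m/(m-2)\le3$. When $K=o(m)$, the constant improves to $20+o(1)$.

### 4.3 Depth helps DenseNEsts but not narrow ResNEsts

**Corollary 2.** *Let Assumption 4 hold, and fix $M\ge3$, $K$, and $N\ge20(M+2K)^2/(M-2)$. For every $L\ge N/K$, there is a dataset of size $N$ on which (a) the ResNEst can attain zero risk but has a spurious valley, and (b) the DenseNEst with the same blocks has connected sublevel sets.*

This follows from Theorem 2 with $d=m=M$ and from Theorem 1. Widening the stream to $N$ also removes the valley, without adding a neuron.

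**Remark 1.** Corollary 1 takes the worst case over input dimensions. For fixed $d\ge3$ and $K$, and large depth, we place the necessary stream width only between order $\sqrt N$ and $N$. The barrier $\delta$ may depend on $L$, and our weights grow geometrically with $L$. We do not claim that training from a random initialization enters these valleys. Normalization layers and a nonlinearity before the readout are outside the model (1).

## 5 Related work

Hardt and Ma (2017) analyzed linear residual networks near the identity. Shamir (2018), Kawaguchi and Bengio (2019) and Yun et al. (2019) gave conditions under which local minima of nonlinear residual networks are no worse than linear predictors. Chen et al. (2021) extended such guarantees to many blocks with vector outputs, and represented DenseNEsts as wide ResNEsts. The models, the expansion of the stream into features, and the role of linearly unpredictable features come from their paper, which does not study valleys. Recent work on the benefits of skip connections treats planar features (Zimmermann et al., 2026) and univariate two-layer classification (Drabik et al., 2026).

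The closest results to Theorem 1 are those of Nguyen et al. (2019) and Nguyen (2019, 2021). The first excludes bad valleys when $N$ hidden neurons have independent weights to the output. It assumes analytic, strictly increasing activations and does not prove connectedness. The other two prove connectedness from a wide nonlinear layer, and for ReLU they ask every hidden layer to be wide. Li et al. (2022) allow all continuous activations, but need a wide layer and exclude only setwise strict local minima. Freeing a redundant neuron and using it for swaps is a technique of Venturi et al. (2019) and Nguyen (2019, 2021). Proposition 1 makes it available across blocks that share a stream.

The closest results to Theorem 2 concern one hidden layer. They include spurious valleys and basins (Venturi et al., 2019; Sharifnassab et al., 2020; Li et al., 2022), and disconnected minimizers obtained from data that pin individual neurons (Kuditipudi et al., 2019). There the sample must grow with the number of neurons, whereas ours does not. Convexity from nonnegative weights is the principle behind input convex networks (Amos et al., 2017). Rank conditions such as (3) are standard for time-varying linear systems (Dewilde and van der Veen, 1998).

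## Broader impact

This work is theoretical. It shows that parameter count alone does not certify a benign landscape, and that the width of a linear stream can matter as much as the number of neurons. The negative results are worst-case statements and do not predict failure on typical data.

## A Proofs

### A.1 Proof of Proposition 1

Fix a trace. A bar denotes subtraction of the mean from each row, and $\dagger$ denotes the pseudoinverse. Let the rows of $\Phi_i$ be a basis of $\mathcal F_i\cap\mathbf 1^\perp$. Their number $f_i$ satisfies $f_i\le N-1\le M-1$. Write

$$\begin{bmatrix}\bar V_0\\ \vdots\\ \bar V_i\end{bmatrix}=C_i\Phi_i,\qquad \bar Z_{i+1}=T_i\Phi_i.$$

The matrix $C_i$ has full column rank. Hence, for $W=(W_0,\dots,W_L)$, the linear map

$$B_i(W)=[W_0\ \cdots\ W_i]\,C_i\in\mathbb R^{M\times f_i}$$

is surjective. By induction over the blocks, a parameter produces the trace exactly when

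$$U_{i+1}B_i(W)=T_i\qquad(0\le i\le L) \tag{4}$$

and its biases give the correct row means. These biases are continuous functions of the weights, so we may identify the parameters in question with the solutions $(W,U)$ of (4). A solution is lossless exactly when every $B_i(W)$ has full column rank.

*The lossless solutions.* The $M\times f_i$ matrices of rank $r<f_i$ form a manifold of codimension $(M-r)(f_i-r)\ge2$. Since $B_i$ is surjective, the $W$ for which some $B_i(W)$ is rank-deficient form a finite union of manifolds of codimension at least two. The complement is nonempty and path-connected.

For each $W$ in this complement, the solutions $U$ of (4) form an affine space. It contains the point $U_{i+1}=T_iB_i(W)^\dagger$, which depends continuously on $W$. Thus the lossless solutions form a nonempty path-connected set, and (a) follows.

*An arbitrary solution.* Let $(W,U)$ solve (4). Choose invertible matrices $[P_i\ Q_i]$ such that the columns of $Q_i$ are a basis of $\ker B_i(W)$. Then $T_iQ_i=0$ by (4), and $B_i(W)P_i$ has full column rank.

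Choose a tuple $E$ of write weights such that

$$[\,B_i(W)P_i\quad B_i(E)Q_i\,]$$

has full column rank for every $i$. For each single $i$, this is possible because $B_i$ is surjective and $f_i\le M$. The unsuitable $E$ therefore lie in a finite union of proper algebraic sets, so a common choice exists.

For $t$ in some interval $[0,t_0]$ with $t_0>0$, all the matrices

$$G_i(t)=[\,B_i(W+tE)P_i\quad B_i(E)Q_i\,]$$

have full column rank. Hence $U_{i+1}(t)=[\,T_iP_i\quad0\,]\,G_i(t)^\dagger$ is continuous on this interval. We have

$$B_i(W+tE)\,[P_i\ Q_i]=G_i(t)\operatorname{diag}(I,tI),$$

and so

$$U_{i+1}(t)\,B_i(W+tE)\,[P_i\ Q_i]=[\,T_iP_i\quad0\,]=T_i\,[P_i\ Q_i].$$

Therefore $(W+tE,U(t))$ solves (4), and it is lossless for $t>0$. Finally, $U$ and $U(0)$ solve the same linear system, so the segment between them consists of solutions. Every solution is thus joined to a lossless one, which proves (b). ∎

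### A.2 Proof of Theorem 1

Number the neurons so that earlier blocks come first. In this proof, $z_j\in\mathbb R^N$ is the row of the trace that belongs to neuron $j$, and $v_j=\sigma(z_j)$.

*Replacing a neuron.* Call neuron $j$ *dispensable* if deleting its row leaves a trace of the architecture without that neuron. In particular, $j$ is dispensable if $v_j\in\mathcal F_0+\operatorname{span}(v_1,\dots,v_{j-1})$.

We claim that the row of a dispensable neuron can be replaced by any $\zeta\in\mathcal F_0$, along a parameter path that fixes all other rows and the predictions. Take a lossless parameter for the smaller trace, and insert neuron $j$ with zero write weights. By losslessness, suitable read weights and a bias give it the row $z_j$, and others give it the row $\zeta$. Interpolating between the two choices affects nothing else. By Proposition 1(b), the start of this path can be reached from any parameter with the original trace.

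The claim also holds for a DenseNEst. There the parameters with a given trace form an affine space, which contains a point where neuron $j$ has no outgoing weights.

*A standard trace.* Let $r=N-\dim\mathcal F_0$. The inputs are distinct, so $r\le N-2$, and there are at least $r+1$ neurons. For continuous non-polynomial $\sigma$, networks with one hidden layer interpolate any values at finitely many distinct points (Pinkus, 1999, Theorem 5.1). Hence there are $\zeta_1,\dots,\zeta_r\in\mathcal F_0$ such that the $\sigma(\zeta_k)$ form a basis of $\mathbb R^N/\mathcal F_0$.

We now bring any trace to the rows $(\zeta_1,\dots,\zeta_r,0,\dots,0)$ without changing its predictions.

1. For $j=1,\dots,r$ in turn, check whether $v_j\in\mathcal F_0+\operatorname{span}(v_1,\dots,v_{j-1})$. If so, replace $z_j$ by some $\zeta_k$ with $\sigma(\zeta_k)$ outside this proper subspace. Afterwards $v_1,\dots,v_r$ form a basis modulo $\mathcal F_0$. Whenever this holds, all later neurons are dispensable. Set their rows to zero.

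2. For $j=r,\dots,1$ in turn, choose $k$ such that $\sigma(\zeta_k)$ completes $\{v_l:l\le r,\ l\ne j\}$ to a basis modulo $\mathcal F_0$, and set $z_{r+1}=\zeta_k$. Neuron $j$ is now dispensable, because all later neurons have rows in $\mathcal F_0$ and the other features span $\mathbb R^N$ together with $\mathcal F_0$. Set $z_j=\zeta_k$. The first $r$ features again form a basis modulo $\mathcal F_0$.

3. The first $r$ rows are now a permutation of the $\zeta_k$, and all neuron rows lie in $\mathcal F_0$. To swap rows $j$ and $l$, copy row $j$ to row $r+1$, then row $l$ to row $j$, then row $r+1$ to row $l$. Each overwritten neuron is dispensable. Sort the rows in this way, and finally set $z_{r+1}=0$.

*Moving the predictions.* Fix the hidden weights and biases of one lossless parameter with the standard rows. The coordinates of its final stream span $\mathbb R^N$ together with $\mathbf 1$. So every prediction matrix $\hat Y$ is produced by a readout that depends linearly on $\hat Y$. Call the resulting parameter $s(\hat Y)$. For a DenseNEst, define $s$ in the same way from any parameter with the standard rows.

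By the three steps and Proposition 1(b), every parameter with predictions $\hat Y$ is joined to $s(\hat Y)$ with the predictions held fixed. Joining $s(\hat Y)$ to $s(\hat Y')$ through $s((1-t)\hat Y+t\hat Y')$ proves (a). By convexity, the risk on the resulting path never exceeds the larger of its endpoint values, which proves (b). ∎

### A.3 Proof of Proposition 2

Take $N\ge M+1$ distinct inputs that affinely span $\mathbb R^M$, and set $y^n=x^n$. At zero risk the predictions affinely span $\mathbb R^M$, so the square matrix $U_{L+1}$ is invertible. Zero risk is attained by $W_1=\dots=W_L=0$, $b_{L+1}=0$ and $W_0=U_{L+1}=\operatorname{diag}(\pm1,1,\dots,1)$. Thus $\det U_{L+1}$ takes both signs on the set of global minimizers and never vanishes there. ∎

### A.4 Proof of Theorem 2

We treat a DenseNEst as the case $M=\infty$, in which (3) is void.

#### Step 1: A periodic system of neurons

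Put

$$w=\lceil m/K\rceil,\qquad i_0=\lceil(m-d)/K\rceil,\qquad Q=(i_0+w+2)K.$$

Then $i_0\le w\le L$ and $Q+d\le2m+4K$. If $L>w$, then $m\ne LK$, and so $m=M$.

Split $\{1,\dots,Q\}$ into consecutive intervals $I_1,\dots,I_{i_0+w+2}$ of size $K$. Extend the sequence by $I_{i+w+2}=I_i$ for $i>i_0$. The neurons of block $i$ will have the *types* in $I_i$.

Call the types $1,\dots,m-d$ *stored*. They lie in the first $i_0$ intervals and never recur. Let $D_i$ be the set of stored types in $I_1\cup\dots\cup I_i$. For $i<i_0$ it is this whole union, and for $i\ge i_0$ it has $m-d$ elements.

Define linear forms on $\mathbb R^Q$ by

$$a_i(v)=-\sum_{k>i}2^{i-k}\sum_{q\in I_k}v_q\qquad(i\ge0).$$

They satisfy

$$a_i(v)=2a_{i-1}(v)+\sum_{q\in I_i}v_q\quad(i\ge1),\qquad a_{i+w+2}=a_i\quad(i\ge i_0). \tag{5}$$

Choose affine functions $g_1,\dots,g_Q$ on $\mathbb R^{d-1}$ and numbers $\gamma_{qs}>0$, for $q\le Q$ and $s\le m-d$, with two properties.

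- **(G1)** Any $d$ of the $g_q$ are linearly independent, and so are any $d-1$ of their gradients.
- **(G2)** For each $i\ge i_0$, the vectors $(\nabla g_q,\gamma_{q1},\dots,\gamma_{q,m-d},2^{k-i})$ with $i<k\le i+w$ and $q\in I_k$ span $\mathbb R^m$.

A generic choice works. In (G2) there are $wK\ge m$ distinct types, the first $m-1$ coordinates are independent variables, and the last coordinate is nonzero. By periodicity, there are only finitely many conditions.

For $\xi\in\mathbb R^{d-1}$, consider the equations

$$z_q=g_q(\xi)+\varepsilon\,a_{i-1}(\sigma(z))+\varepsilon\sum_{s\in D_{i-1}}\gamma_{qs}\,\sigma(z_s)\qquad(q\in I_i). \tag{6}$$

By (5), all occurrences of a type give the same equation. So (6) has the form $z=g(\xi)+\varepsilon\Gamma\sigma(z)$ for a fixed $Q\times Q$ matrix $\Gamma$. For small $\varepsilon\ge0$ the right side is a contraction in $z$. There is then a unique solution $z(\xi)$, which tends to $g(\xi)$ as $\varepsilon\to0$.

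Write $v_q=\sigma(z_q)$, and let

$$\mathcal T=\operatorname{span}(1,\xi_1,\dots,\xi_{d-1},v_1,\dots,v_Q).$$

This space of functions of $\xi$ contains every $z_q$ and every $a_i(v)$.

#### Step 2: The sample

**Lemma 1.** *For some $\varepsilon>0$, there is a set of at most $20(m+2K)^2/(d-2)$ points of $\mathbb R^{d-1}$ with the following properties. It is a disjoint union of five-point sets, each consisting of a hub, two tips, and the midpoints of the two segments from the hub to the tips.*

*(a) Every function in $\mathcal T$ is affine on each of these segments.*

*(b) Every $z_q$ vanishes at some hub. Whenever it vanishes at a hub, it is positive at one of the two tips and negative at the other.*

*(c) The $d+Q$ listed generators of $\mathcal T$ are linearly independent on the hubs.*

*(d) If $f\in\mathcal T$ vanishes at every hub where $z_q$ vanishes, then $f\in\operatorname{span}(z_q,v_q)$.*

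*Proof.* First take $\varepsilon=0$, so that $z=g$. Partition the types into $\lceil Q/(d-2)\rceil$ nonempty groups of size at most $d-2$. For a group $J$, let $F_J$ be the common zero set of the $g_q$ with $q\in J$. By (G1), it is an affine space of dimension $d-1-|J|\ge1$. The other $g_l$ restrict to nonconstant, pairwise non-proportional functions on it.

The restriction of $\mathcal T$ to $F_J$ has dimension at most $d+Q-2|J|$. The points of $F_J$ at which no other $g_l$ vanishes are dense in $F_J$. Among them, choose at most $d+Q-2|J|$ hubs such that a function in $\mathcal T$ that vanishes on these hubs vanishes on all of $F_J$.

If $|J|\ge2$, add two more hubs for each $l\in J$. At both, exactly the functions indexed by $J\setminus\{l\}$ vanish, and $g_l$ is positive at one and negative at the other. Such points exist by (G1). The total number of hubs is at most

$$(Q+d)\lceil Q/(d-2)\rceil\le\frac{(Q+d)^2}{d-2}\le\frac{4(m+2K)^2}{d-2}.$$

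Let $q\in J$. Suppose that $f=\alpha+\sum_l\beta_l\sigma(g_l)$, with $\alpha$ affine, vanishes at every hub where $g_q=0$. Then $f=0$ on $F_J$. The terms with $l\notin J$ have their kinks on distinct hyperplanes of $F_J$, so their coefficients $\beta_l$ are zero. Hence $\alpha$ vanishes on $F_J$, and $\alpha=\sum_{l\in J}\alpha_lg_l$.

For $l\in J\setminus\{q\}$, the two additional hubs give $\alpha_l+\beta_l=0$ and $\alpha_l=0$. So evaluation at the hubs with $g_q=0$, as a linear map of $(\alpha,\beta)$, has the two-dimensional kernel spanned by $(g_q,0)$ and $(0,e_q)$. The kernels for two different types intersect trivially. Evaluation at all hubs is therefore injective.

Next, consider a hub $p$, and let $Z$ index the functions $g_q$ that vanish there. Then $1\le|Z|\le d-2$. Let $R$ be a right inverse of the linear part of $(g_q)_{q\in Z}$, and take the tips $p\pm\tau R\mathbf 1$. At these tips, $g_q=\pm\tau$ for $q\in Z$. Fix $\tau>0$ so small that all other $g_q$ keep the sign they have at $p$, and that all hubs, tips and midpoints are distinct.

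Now let $\varepsilon>0$ be small. Keep the tips, and move each hub as follows. By contraction, the equation

$$z=g\big(p-\varepsilon R\,(\Gamma\sigma(z))_Z\big)+\varepsilon\Gamma\sigma(z)$$

has a solution, which tends to $g(p)$ as $\varepsilon\to0$. Its coordinates in $Z$ are zero. It equals $z(p_\varepsilon)$ for the new hub $p_\varepsilon=p-\varepsilon R(\Gamma\sigma(z))_Z$, and $p_\varepsilon\to p$. Take the midpoints with respect to the new hubs.

For small $\varepsilon$, all points remain distinct, and all signs and zeros at hubs and tips are unchanged. This gives (b).

The values of $z$ at the two ends of a segment lie in a common closed orthant, on which $\sigma$ is linear. Their convex combinations therefore solve (6) along the segment. Uniqueness of the solution gives (a).

The evaluation matrices converge as $\varepsilon\to0$, so for small $\varepsilon$ their ranks are at least their ranks at $\varepsilon=0$. This gives (c), and it shows that the functions $f$ in (d) form a space of dimension at most two. That space contains $z_q$ and $v_q$, which are independent by (b). This gives (d). ∎

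Fix this $\varepsilon$, and add arbitrary further points to obtain $N$ distinct points $\xi^n$. The training inputs are

$$x^n=\big(\xi^n,\ a_0(v(\xi^n))\big)\in\mathbb R^d.$$

By Lemma 1(a), the segments and their midpoints lift to segments and midpoints in $\mathbb R^d$. From now on we identify functions with their vectors of sample values, and we write $a_i$ for $a_i(v)$. Define

$$\mathcal S_i^*=\operatorname{span}\big(\mathbf 1,\ \xi_1,\dots,\xi_{d-1},\ (v_s)_{s\in D_i},\ a_i\big).$$

We will use the following form of linear unpredictability.

**(LU)** *For every $i\ge0$, the listed generators of $\mathcal S_i^*$ and the $(w+1)K$ features with types in $I_{i+1},\dots,I_{i+w+1}$ are linearly independent.*

Indeed, these types are distinct and lie outside $D_i$. The period is $w+2$, so some recurring type is missing from them. That type is not stored, and it has a nonzero coefficient in $a_i$. Now (LU) follows from Lemma 1(c). In particular, $\dim\mathcal S_i^*=m+1$ for $i\ge i_0$.

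#### Step 3: The reference network

The parameter $\theta^*$ uses $m$ stream coordinates:

- $d-1$ coordinates hold $\xi$ and never change;
- one coordinate for each stored type starts at zero and receives that neuron's output;
- an accumulator starts at the last input coordinate, and each neuron of block $i$ adds $2^{-i}$ times its output to it.

The pre-activation of the neuron of type $q$ in block $i$ is the sum of three terms: $g_q(\xi)$, the accumulator times $\varepsilon2^{i-1}$, and the stored coordinates $s\in D_{i-1}$ with weights $\varepsilon\gamma_{qs}$. The prediction is $2^L$ times the final accumulator.

By (5), (6) and induction over the blocks, on the sample the accumulator after block $i$ equals $2^{-i}a_i$, and each neuron of type $q$ has pre-activation $z_q$. The prediction vector is $f^*=a_L\in\mathcal T$.

We now use the coordinates (2), one unit at a time. A *unit* $j$ is a neuron or the output $o$. Let $\beta(j)$ be its block, with $\beta(o)=L+1$. Its pre-activation is

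$$u_j=b_j+c_j^\top x+\sum_{\beta(l)<\beta(j)}A_{jl}\,\sigma(u_l).$$

Write $A$ for the collection of all $b_j$, $c_j$ and $A_{jl}$, and mark the values of the reference network by a star. All $A^*_{jl}$ are positive, and all $c_j^*$ are nonzero.

A *rescaling* multiplies the pre-activation of each neuron by a positive number and divides its outgoing weights by that number. It preserves the predictions and the constraint (3).

#### Step 4: Rigidity

For a function $f$ and a sample segment $e=[p,p']$, put

$$\Delta_ef=f(p)+f(p')-2f\big((p+p')/2\big).$$

If all $A_{jl}$ are positive, then by induction all $u_j$ and $\sigma(u_j)$ are convex on $\mathbb R^d$. Their differences $\Delta_e$ are then nonnegative.

**Lemma 2.** *Let $A$ satisfy (3), with all $A_{jl}>0$. Suppose that, on the sample, $u_o=f^*$ and each neuron's $u_j$ has the sign of $u_j^*$ wherever $u_j^*\ne0$. Then $A$ is a rescaling of $A^*$.*

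*Proof. The kinks are pinned.* For every segment,

$$0=\Delta_ef^*=\sum_lA_{ol}\,\Delta_e\sigma(u_l).$$

All terms are nonnegative, so $\Delta_e\sigma(u_l)=0$ for every neuron $l$. Hence $\Delta_eu_j=0$ for every unit $j$ as well. If $st<0$, then $\sigma(s)+\sigma(t)>2\sigma((s+t)/2)$. So no neuron has strictly opposite signs at the two ends of a segment. By Lemma 1(b) and the sign hypothesis, each neuron's $u_j$ vanishes at every hub where $u_j^*$ does.

*The features are pinned.* We show by induction over the blocks that, on the sample, $\sigma(u_j)$ is a positive multiple of $v_q$, where $q$ is the type of $j$. The input coordinates and the earlier features lie in $\mathcal T$, so $u_j\in\mathcal T$. Lemma 1(d) gives

$$u_j=\lambda_jz_q+\mu_jv_q. \tag{7}$$

Since $z_q$ takes both signs, $\lambda_j>0$ and $\lambda_j+\mu_j>0$. Thus $\sigma(u_j)=(\lambda_j+\mu_j)v_q$. After a rescaling, we may assume that $\lambda_j+\mu_j=1$ for every neuron. Then $A$ and $A^*$ have the same features on the sample. We show that $A=A^*$.

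*Weights within a window.* For $0\le i<\beta(j)$, define the sample vectors and spaces

$$\pi_i(j)=b_j+c_j^\top x+\sum_{\beta(l)\le i}A_{jl}\,\sigma(u_l),\qquad\mathcal S_i=\operatorname{span}\big(\mathbf 1,\ \pi_i(j):\beta(j)>i\big).$$

By (3), $\dim\mathcal S_i\le M+1$. The reference vector $\pi_i^*(j)$ is an affine function of the reference stream after block $i$, so it lies in $\mathcal S_i^*$.

We claim that if $\mathcal S_i\subseteq\mathcal S_i^*$ and $i<\beta(j)\le i+w+1$, then

$$\pi_i(j)=\pi_i^*(j)\qquad\text{and}\qquad A_{jl}=A^*_{jl}\quad\text{for }i<\beta(l)<\beta(j). \tag{8}$$

Both $u_j$ and $u_j^*$ lie in the span of $\mathcal S_i^*$ and the features of blocks $i+1,\dots,\beta(j)-1$. If $j$ is a neuron of type $q$, then $v_q$ lies outside this span by (LU). So $\mu_j=0$ in (7), and $u_j=u_j^*$. For the output, this equality is a hypothesis. By (LU), the decomposition of $u_j$ in that span is unique, which proves (8).

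*The stream has no room.* We show by induction that

$$\mathcal S_i\subseteq\mathcal S_i^*\qquad(0\le i\le L-w). \tag{9}$$

If $i=0$ or $i<i_0$, then by (5) the space $\mathcal S_i^*$ contains all input coordinates and all features of blocks $1,\dots,i$. So (9) holds.

Now let $\max\{1,i_0\}\le i\le L-w$. Then $L>w$, and so $m=M$. Apply (8) at the cut $i-1$ to each neuron $j$ in blocks $i+1,\dots,i+w$. If $j$ has type $q$, this gives

$$\pi_i(j)=\pi_i^*(j)=g_q+\varepsilon\sum_{s\le m-d}\gamma_{qs}v_s+\varepsilon2^{\beta(j)-1-i}a_i.$$

By (G2), these vectors and $\mathbf 1$ span $\mathcal S_i^*$. Thus $\mathcal S_i$ contains a space of dimension $M+1$. Since $\dim\mathcal S_i\le M+1$, we get $\mathcal S_i=\mathcal S_i^*$.

*All remaining weights.* Fix a unit $j$, and put $i=\max\{0,\beta(j)-w-1\}\le L-w$. By (9), the conclusion (8) holds at this cut. Suppose that $1\le k\le i$ and $\pi_k(j)=\pi_k^*(j)$. In the decomposition

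$$\pi_k(j)=\pi_{k-1}(j)+\sum_{\beta(l)=k}A_{jl}\,\sigma(u_l),$$

the first term lies in $\mathcal S_{k-1}^*$ by (9). By (LU), this term and the displayed weights equal their reference values. Descending from $k=i$ gives $A_{jl}=A_{jl}^*$ for all $l$, and $\pi_0(j)=\pi_0^*(j)$. Finally, $\mathbf 1$ and the input coordinates are independent by (LU), so $b_j=b_j^*$ and $c_j=c_j^*$. ∎

#### Step 5: Labels and barrier

Define $r\in\mathbb R^N$ by $\langle r,f\rangle=\sum_e\Delta_ef$. Its entries at the midpoints equal $-2$, so $r\ne0$. By Lemma 1(a), $\langle r,f^*\rangle=0$. Take the label vector $y=f^*-tr$, with $t>0$ to be chosen. A prediction vector $f$ has risk

$$\frac1N\Big(\|f-f^*\|^2+2t\sum_e\Delta_ef+t^2\|r\|^2\Big). \tag{10}$$

In particular, $\mathcal R^*=t^2\|r\|^2/N$.

*Proof of (a).* Let $\mathcal N$ be the closed set of all $A$ that satisfy (3) and have the output weights $A_{ol}=A_{ol}^*$. Let

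$$\mathcal B=\{A\in\mathcal N:\|A-A^*\|\le\rho\}.$$

Choose $\rho>0$ so small that, throughout $\mathcal B$, all $A_{jl}$ are positive, the sign hypothesis of Lemma 2 holds, and $\|c_l\|\ge\|c_l^*\|/2$ for every neuron $l$.

By convexity and (10), the risk on $\mathcal B$ is at least $\mathcal R^*$, and equality forces $f=f^*$. In that case Lemma 2 gives $A=A^*$, because a rescaling that fixes all output weights is trivial. By compactness, there is $\delta>0$ such that the risk is at least $\mathcal R^*+\delta$ at all points of $\mathcal B$ with $\|A-A^*\|=\rho$.

For a parameter $\theta$ with all $A_{ol}(\theta)>0$, let $\nu(\theta)\in\mathcal N$ be obtained by rescaling each neuron $l$ by $A_{ol}(\theta)/A_{ol}^*$. Define the open set

$$\Omega=\{\theta:\ A_{ol}(\theta)>0\text{ for all }l,\ \|\nu(\theta)-A^*\|<\rho\}.$$

It contains $\theta^*$, and $\mathcal R\ge\mathcal R^*$ on it. On $\Omega$ we have

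$$A_{ol}(\theta)\,\|c_l(\theta)\|\ge A_{ol}^*\,\|c_l^*\|/2>0.$$

This inequality extends to the closure of $\Omega$, so $\nu$ is defined and continuous there. Every boundary point therefore satisfies $\|\nu(\theta)-A^*\|=\rho$, and its risk is at least $\mathcal R^*+\delta$.

*Proof of (b).* Choose $\omega$ such that the numbers $\omega^\top x^n$ are distinct. Place one threshold $\kappa$ below all of them and one in each gap between them. The resulting $N$ features $\sigma(\omega^\top x-\kappa)$ form a triangular basis of $\mathbb R^N$. The network can compute any linear combination of at most $LK$ of these features, by holding $\omega^\top x$ in one stream coordinate and the sum in another. Hence $\min\mathcal R=0$ if $LK\ge N$.

In every case, one of these features, say $h$, satisfies $\langle h,r\rangle\ne0$. Let $r_\perp$ be the component of $r$ orthogonal to $h$, so that $\|r_\perp\|<\|r\|$. The prediction $-t(r-r_\perp)$ is a multiple of $h$, and its risk is $\|tr_\perp-f^*\|^2/N$. This is smaller than $\mathcal R^*$ for large $t$. The zero predictor has risk $\mathcal R^*+\|f^*\|^2/N$, whose ratio to $\mathcal R^*$ tends to one as $t\to\infty$. A sufficiently large $t$ gives (b).

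*Proof of (c).* Fix $\theta'$ with $\mathcal R(\theta')<\mathcal R^*$, and put

$$\delta'=\tfrac14\min\{\delta,\ \mathcal R^*-\mathcal R(\theta')\}.$$

The risk is jointly continuous in $A$ and the data, and $\mathcal B$ is compact. For every sufficiently close dataset, the risk therefore changes by less than $\delta'$ at $\theta'$ and on the whole closure of $\Omega$.

For such a dataset, the sublevel set at height $\mathcal R^*+2\delta'$ contains $\theta^*$ and misses the boundary of $\Omega$. The component of $\theta^*$ thus lies in $\Omega$, where the risk is at least $\mathcal R^*-\delta'$. The risk at $\theta'$ is at most $\mathcal R^*-3\delta'$. This component is a spurious valley. ∎
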